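# Two Jumps Suffice: The Limits of Nonlinear Reconstruction for the Compressible Euler Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator learning methods with nonlinear reconstruction, such as Fourier neural operators (FNO) and shift-DeepONet, are known to converge exponentially in the model size on scalar model problems with shocks. We determine how far this extends to the one-dimensional Euler equations with piecewise constant initial data. With one initial jump, FNO converge exponentially. With two jumps, neither these architectures nor any other whose output can be evaluated at polynomial cost converges exponentially, unless #P has polynomial-size circuits. Under the non-uniform exponential time hypothesis, mean error $\epsilon$ requires size $\epsilon^{-c/(\log\log(1/\epsilon))^3}$ along a sequence $\epsilon\to0$. This holds for every adiabatic exponent and for data arbitrarily close to a constant. Both lower bounds follow from an unconditional theorem: for each large $s$, there is a flow starting from three constant states whose final profile, known to $O(s\log^3 s)$ digits, lists the number of satisfying assignments of every 3-CNF formula with $s$ clauses.

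## 1 Introduction

Surrogate models for compressible flow must represent shocks and contact discontinuities whose positions depend on the input. A fixed linear basis does this poorly. Lanthaler, Molinaro, Hadorn and Mishra (2022), cited below as LMHM, made this precise for linear advection and Burgers' equation. They proved that methods with *linear reconstruction*, such as DeepONet, converge at best algebraically. They also showed that *nonlinear reconstruction* removes the obstruction. For Burgers' equation with shifted sine data, FNO and shift-DeepONet of size $O(\log^2(1/\epsilon))$ reach error $\epsilon$ after the shock has formed. Following their usage, we speak of *exponential convergence* whenever a size polynomial in $\log(1/\epsilon)$ suffices.

These scalar equations serve as prototypes for the Euler equations of gas dynamics. LMHM treat the Euler equations numerically and ask whether their error bounds extend to them under suitable assumptions. The most favorable case is a finite-dimensional family of small piecewise constant data. The problem is then well posed, and the solution depends Lipschitz continuously on a few parameters. The set of solutions has metric entropy $O(\log(1/\epsilon))$, so no entropy argument excludes exponential convergence.

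We show that in this case the answer depends on the number of initial jumps, and changes between one and two.

- For data with one jump, that is, for the shock tube, FNO converge exponentially (Theorem 3.1).
- Solutions with two initial jumps can encode an arbitrary counting problem (Theorem 3.2). This is our main result, and it is unconditional.
- Consequently, under standard hypotheses of complexity theory, nonlinear reconstruction cannot converge exponentially on two-jump data, and the required size is almost a power of $1/\epsilon$ (Theorem 3.3). Like the lower bound of LMHM for linear methods, this bound concerns the reconstruction alone. It holds however the input is encoded.

## 2 Methods

**Setting.** We consider the Euler equations of an ideal gas with adiabatic exponent $\gamma>1$,

$$
\partial_t\begin{pmatrix}\rho\\ \rho u\\ E\end{pmatrix}
+\partial_x\begin{pmatrix}\rho u\\ \rho u^2+p\\ (E+p)u\end{pmatrix}=0,
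\qquad E=\frac{\rho u^2}{2}+\frac{p}{\gamma-1},
\tag{2.1}
$$

and write $U=(\rho,\rho u,E)$. Fix a time $T>0$, a state $U_*$ with positive density and pressure, and any sufficiently small closed cube $\Omega$ centered at $U_*$.

For $k=1,2$, let $\mathcal S_k$ be the set of step functions with jump points $x_1\le\dots\le x_k$ in $[-1,1]$ and $k+1$ states in $\Omega$. The input measure $\mu_k$ is obtained by drawing the jump points and states independently and uniformly. Thus $\mu_1$ is a random shock tube, and $\mu_2$ has one more diaphragm and eleven parameters in all.

Let $S_t$ be the semigroup of entropy solutions with small total variation (see **SM** B.1). Let $D=[-R,R]$, $R\ge2$, be large enough to contain all waves up to time $T$. The solution operator and the error of an approximation $\mathcal N$ are

$$
\mathcal G(\bar U)=S_T\bar U|_D,\qquad
\mathscr E_k(\mathcal N)=\mathbb E_{\bar U\sim\mu_k}\|\mathcal G(\bar U)-\mathcal N(\bar U)\|_{L^1(D)} .
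$$

Constants may depend on $\gamma,T,U_*,\Omega,D$ and the activation function. Logarithms are to base two.

**DeepONet and shift-DeepONet.** A shift-DeepONet has the form

$$
\mathcal N(\bar U)(x)=\sum_{k}\beta_k(\bar U)\,\tau_k\big(\mathcal A_k(\bar U)x+\gamma_k(\bar U)\big).
$$

Here the $\tau_k$ are neural networks, and $\beta_k,\mathcal A_k,\gamma_k$ are neural networks applied to point values of $\bar U$. DeepONet is the case $\mathcal A_k=1$, $\gamma_k=0$.

**Fourier neural operators (FNO).** An FNO lifts $(\bar U(x),x)$ pointwise, applies layers

$$
v^{\ell+1}(x)=\sigma\big(W_\ell v^\ell(x)+b_\ell(x)+(K_\ell v^\ell)(x)\big),
$$

and ends with a pointwise projection. The bias $b_\ell$ and the Fourier multiplier $K_\ell$ involve only wave numbers up to $k_{\max}$. Fourier coefficients on $D$ may be computed exactly or on a grid, and the layer formula then defines the output at every $x\in D$.

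As in LMHM, $\mathrm{size}(\mathcal N)$ counts the parameters of the fully connected architecture, and the FNO grid is not counted. We allow any fixed Lipschitz activation that is computable in polynomial time, such as ReLU, GeLU or tanh. We require all parameters to have modulus at most $2^{\mathrm{size}(\mathcal N)}$.

**The cost of a reconstruction.** A linear reconstruction is measured by the dimension of its range. For nonlinear reconstruction we use the following quantity.

Divide $D$ into $2^b$ equal cells, for any $b$. A Boolean circuit that maps the index of a cell to three fixed-point binary numbers defines a step function on $D$. For $g\in L^1(D;\mathbb R^3)$, let $\mathrm{cost}(g,\epsilon)$ be the least size of such a circuit whose step function is within $\epsilon$ of $g$ in $L^1(D)$. Gates have fan-in at most two, and input and output bits count towards the size.

**Proposition 2.1.** *Let $\mathcal N$ be a DeepONet, shift-DeepONet or FNO. For all $\bar U\in\mathcal S_2$ and $0<\epsilon\le1/2$,*

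$$
\mathrm{cost}(\mathcal N(\bar U),\epsilon)\le C\big(\mathrm{size}(\mathcal N)+\log(1/\epsilon)\big)^C .
\tag{2.2}
$$

The proof is in **SM** A. The circuit may depend on $\bar U$ in an arbitrary way, so the work of encoding the input is free. Our lower bounds use no property of the architecture other than (2.2).

## 3 Theoretical Results

**Context.** A *formula with $s$ clauses* is a conjunction of $s$ disjunctions of three literals, with repetitions allowed. For such a formula $\varphi$, let $\#\varphi$ be the number of satisfying assignments of the variables occurring in it. Let $\mathsf C(s)$ be the least size of a Boolean circuit that computes $\varphi\mapsto\#\varphi$ on formulas with $s$ clauses. We refer to two standard hypotheses.

- **(H1)** $\mathsf C(s)$ is not bounded by a polynomial. This is equivalent to $\#\mathrm P\not\subset\mathrm{FP/poly}$ (Valiant, 1979), and follows from $\mathrm{NP}\not\subset\mathrm{P/poly}$.
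- **(H2)** For some $c>0$, $\mathsf C(s)\ge2^{cs}$ for infinitely many $s$. This follows from the non-uniform exponential time hypothesis, by the sparsification lemma of Impagliazzo, Paturi and Zane (2001).

**FNO approximates $\mathcal G$ efficiently for one jump.** The exponential convergence found by LMHM does extend to the shock tube.

**Theorem 3.1.** *For every $0<\epsilon\le1/2$ there is a ReLU FNO $\mathcal N$, with $k_{\max}=0$ and at most $\epsilon^{-C}$ grid points, such that*

$$
\sup_{\bar U\in\mathcal S_1}\|\mathcal G(\bar U)-\mathcal N(\bar U)\|_{L^1(D)}\le\epsilon,
\qquad \mathrm{size}(\mathcal N)\le C\log^C(1/\epsilon).
$$

The proof, in **SM** B.2, follows the strategy of LMHM. The network recovers the parameters of the input and then emulates a solution formula.

**Two jumps encode every counting problem.** With a second jump, waves can be reflected repeatedly. The resulting pattern can be as hard to reconstruct as satisfying assignments are to count.

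**Theorem 3.2.** *There is a constant $C$ such that, for every sufficiently large $s$, there is an initial datum $\bar U_s\in\mathcal S_2$ with*

$$
\mathrm{cost}\Big(\mathcal G(\bar U_s),\,2^{-Cs\log^3s}\Big)\ \ge\ \tfrac12\,\mathsf C(s)-s^C .
$$

The proof occupies **SM** B.3–B.6. The flow consists of a thin slab of denser gas, a weak shock moving away from it, and a much weaker acoustic front that echoes between the two. A round trip inside the slab *adds* a fixed amount $\tau$ to the time. A round trip to the receding shock *multiplies* the time by a factor $\alpha$, which is set by the shock strength. By Horner's rule, echoes leave the slab at the times

$$
\tau\,(e_0+e_1\alpha+e_2\alpha^2+\cdots),\qquad e_k\in\{0,1,2,\dots\}.
$$

Echoes that leave together add up. The jump of the solution at a given point is therefore a weighted count of the expansions of a given number in base $\alpha$. We construct an algebraic integer $\alpha$ such that each formula $\varphi$ has an associated number with exactly $\#\varphi$ expansions, all of equal weight. The initial datum depends only on $s$. The formula determines where to look.

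**Nonlinear reconstruction fails to approximate $\mathcal G$ efficiently for two jumps.** Since $\mu_2$ has finitely many parameters, Theorem 3.2 also controls the mean error.

**Theorem 3.3.** *There is a constant $C$ such that, for all sufficiently large $s$ and every DeepONet, shift-DeepONet or FNO $\mathcal N$,*

$$
\mathscr E_2(\mathcal N)\le2^{-Cs\log^3s}
\quad\Longrightarrow\quad
\mathrm{size}(\mathcal N)\ge\mathsf C(s)^{1/C}-s .
\tag{3.1}
$$

*In particular, let $\mathcal N_\epsilon$ be such networks with $\mathscr E_2(\mathcal N_\epsilon)\le\epsilon$.*

1. *Under (H1), $\mathrm{size}(\mathcal N_\epsilon)$ is not bounded by any polynomial in $\log(1/\epsilon)$.*
2. *Under (H2), there is $c>0$ such that $\mathrm{size}(\mathcal N_\epsilon)\ge\epsilon^{-c/(\log\log(1/\epsilon))^3}$ along a sequence $\epsilon\to0$.*

*The same holds for every other architecture that satisfies (2.2).*

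The proof is in **SM** B.7.

**Comparison.** Theorems 3.1 and 3.3 locate the loss of exponential convergence exactly, under (H1). The loss has no counterpart for Burgers' equation. By the Lax–Oleinik formula, its solution from step data with $k$ jumps is affine on each of at most $2k+1$ intervals, so its cost is polynomial in $k$ and $\log(1/\epsilon)$.

For the Euler equations, bounded variation shows that a table of cell values has cost $\epsilon^{-O(1)}$. Under (H2), therefore, no reconstruction improves on the exponent of a lookup table by more than a factor $O((\log\log(1/\epsilon))^3)$ uniformly on $\mathcal S_2$.

## 4 Discussion

**Related Work.** The closest work is LMHM, from which we take the question, the architectures and the error criterion. Approximation rates for scalar conservation laws are proved by Lanthaler, Mishra and Karniadakis (2021), De Ryck and Mishra (2022), Rim and Welper (2024), and Cao, Li and Li (2026). Peyvan et al. (2024) study neural operators for the shock tube empirically. Lower bounds that cover nonlinear architectures, such as those of Lanthaler and Stuart (2023) and Schaeffer (2026), range over infinite-dimensional classes of operators or constitutive laws. Theorem 3.3 concerns one fixed physical operator on an eleven-dimensional set of inputs.

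Hardness results for PDEs are known in computable analysis; see Koswara et al. (2023) and, for a nonlinear wave equation, Bazhenov, Mustafa and Tesfahun (2026). There a computation is written into the fine structure of a coefficient or an initial function. Here the datum consists of three constants, and the flow generates the fine structure.

Several ingredients of our proof are classical.

- Expansion in multiple reflections goes back at least to Bremmer (1951). Caravenna and Spinolo (2017) use reflections between shocks to produce infinitely many shocks in a $3\times3$ system.
- Oltean and Muntean (2009) use wave delays to form subset sums, with separate delay lines for each item. Lobstein (1990) shows that subset sum stays hard when only the target varies.
- The irreducibility criterion and the separation estimate in Lemma B.2 are due to Perron (1907) and Garsia (1962). In a *fixed* Pisot base, expansions are studied with finite automata (Grabner and Steiner, 2011). Our base varies with $s$.
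- The use of a routing network to give constraints a regular structure is familiar from proof checking (Polishchuk and Spielman, 1994).

**Conclusions.** Small amplitude, piecewise constant data and a finite-dimensional input measure do not suffice to carry exponential convergence from the scalar prototypes to gas dynamics, unless #P has polynomial-size circuits. The obstruction lies in representing a single solution, so a better encoder or a finer grid cannot remove it.

Two limitations should be stated. First, the conclusions about rates use (H1) or (H2). We expect some such hypothesis to be needed, although we do not prove this. Glimm's scheme converges at an algebraic rate (Bressan and Marson, 1998), and no superpolynomial circuit lower bound is known for any problem solvable in exponential time. Second, our hard data have two very close jumps and a very weak acoustic wave. They determine the asymptotic rate of the mean error, but say nothing about typical inputs at moderate accuracy. It remains open what happens when the jumps are kept a fixed distance apart, when the data are analytic, or for systems of two equations.

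---

# Supplementary Material

## A Measures of complexity: proof of Proposition 2.1

Fix $\bar U$ and put $S=\mathrm{size}(\mathcal N)$. In a (shift-)DeepONet, the numbers $\beta_k,\mathcal A_k,\gamma_k$ are now constants of modulus at most $2^{\mathrm{poly}(S)}$. In an FNO, induction over the layers gives $\sup|v^\ell|\le2^{\mathrm{poly}(S)}$. Hence $b_\ell+K_\ell v^\ell$ is a trigonometric polynomial with $O(S)$ coefficients of that magnitude. Approximations of all these constants can be wired into a circuit.

In either case, $\mathcal N(\bar U)(x)$ is obtained from $x$, $\bar U(x)$ and the constants by $\mathrm{poly}(S)$ operations. Each is an addition, a multiplication by a constant, a sine, a cosine or an activation. All intermediate values and Lipschitz constants are at most $2^{\mathrm{poly}(S)}$.

Take $2^b$ cells, where $b=\mathrm{poly}(S)+O(\log(1/\epsilon))$. Find $\bar U$ on a cell by two comparisons, and perform the operations at its midpoint with $O(b)$-bit arithmetic. On cells without a jump of $\bar U$, the error is at most $\epsilon/(2|D|)$. The remaining cells, at most two, contribute at most $\epsilon/2$ in $L^1$. The circuit has size polynomial in $S$ and $b$. ∎

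## B Mathematical Details

### B.1 The Euler semigroup

We use the following facts (Bressan, 2000; Bianchini and Bressan, 2005). The system (2.1) generates an $L^1$-Lipschitz semigroup $S_t$ of entropy solutions. Its domain contains all functions with values near $U_*$ and sufficiently small total variation. It has three further properties.

**(S1)** By finite speed of propagation, there is a bounded interval $D'$ such that $\|S_TU-S_TV\|_{L^1(D)}\le C\|U-V\|_{L^1(D')}$.

**(S2)** For a step function $U$ and small $t$, $S_tU$ is obtained by juxtaposing the Lax solutions of the Riemann problems at the jumps of $U$.

**(S3)** Every $L^1$-Lipschitz curve $W(t)$ in the domain satisfies (Bressan, 2000, Theorem 2.9)

$$
\|W(T)-S_TW(0)\|_{L^1}\le C\int_0^T\liminf_{h\downarrow0}\frac{\|W(t+h)-S_hW(t)\|_{L^1}}{h}\,dt .
$$

### B.2 Proof of Theorem 3.1

An FNO with $k_{\max}=0$ can apply a ReLU network pointwise to its channels, and can replace a channel by its mean. ReLU networks represent minima, maxima and absolute values exactly. With size $O(\log^C(1/\zeta))$ and bounded weights, they approximate products and fixed convergent power series to accuracy $\zeta$ on fixed cubes inside the domain of convergence (Yarotsky, 2017; E and Wang, 2018). We compute $\mathcal G$ from these operations.

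**Step 1: the parameters.** The states $U_L,U_R$ are weighted means of $\bar U$ against fixed hat functions supported in $[-R,-1]$ and $[1,R]$. Put $\beta=|U_R-U_L|_1\le1$ and

$$
I=\int_D|\bar U-U_L|_1\,dx=\beta\,(R-x_1).
$$

For $y=\max(\beta,\epsilon)$ we have $I/y=I\prod_{i\ge0}\big(1+(1-y)^{2^i}\big)$. The partial products are bounded, and $O(\log(1/\epsilon))$ factors give accuracy $\epsilon$. If $\beta\ge\epsilon$, this determines $x_1$ to within $\epsilon$. If $\beta<\epsilon$, any value of $x_1$ gives the solution up to $O(\epsilon)$.

**Step 2: the Riemann problem.** Let $\Psi_i(a)U$ be the Lax curve of family $i$ through $U$. For $i=1,3$, parametrize it so that $a\ge0$ is the increase of the characteristic speed $\lambda_i$ across a rarefaction. Then $\Psi_i(a)$ is the composition of an analytic rarefaction map at $\max(a,0)$ and an analytic shock map at $\min(a,0)$. The map $\Psi_2$ is analytic.

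Write $\Psi(a)=\Psi_3(a_3)\Psi_2(a_2)\Psi_1(a_1)$ and $M=D_a(\Psi(a)U_*)|_{a=0}$. For small $\Omega$, the map

$$
a\mapsto a+M^{-1}\big(U_R-\Psi(a)U_L\big)
$$

is a $\frac12$-contraction of a small ball. Its fixed point is the vector of wave strengths, which we obtain to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations.

**Step 3: the reconstruction.** Let $U_0=U_L$, $U_i=\Psi_i(a_i)U_{i-1}$ and $\xi=(x-x_1)/T$. The solution is $\Psi(\theta(\xi))U_L$, where $\theta_2=a_2\,1_{\{\xi>\lambda_2(U_1)\}}$ and, for $i=1,3$,

$$
\theta_i=\min\big\{(\xi-\lambda_i(U_{i-1}))_+,\,(a_i)_+\big\}+\min(a_i,0)\,1_{\{\xi>v_i\}} .
$$

The shock speed $v_i$ is analytic in $(\min(a_i,0),U_{i-1})$. Replacing the indicators by ramps of width $\epsilon$ costs $O(\epsilon)$ in $L^1$.

Altogether there are $O(\log(1/\epsilon))$ operations. Each has a bounded Lipschitz constant, apart from three ramps of slope $1/\epsilon$. It therefore suffices to perform each with accuracy $\zeta=\epsilon^{C}$. The integrands in Step 1 have bounded variation, so $O(1/\zeta)$ grid points suffice for the means. Rescaling $\epsilon$ completes the proof. ∎

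### B.3 Counting expansions in an algebraic base

For $f\in\mathbb Z[X]$, we write $f_i$ for the coefficient of $X^i$ and put $\|f\|=\sum_i|f_i|$. An *expansion* is a nonzero polynomial with nonnegative integer coefficients, which we call its digits. We first express a formula as a system of convolution equations with fixed filters.

**Lemma B.1.** *For each $s\ge2$ there are an even integer $m=O(s\log s)$, an integer $J$ with $\log s\le J\le C\log s$, and polynomials $F_1,\dots,F_J\in\mathbb Z[X]$ with $\deg F_j\le m/2$ and $\|F_j\|\le6$, such that the following holds. From any formula $\varphi$ with $s$ clauses one can compute, in polynomial time, a list of equations*

$$
(F_jf)_i=y_{ji},\qquad 0\le i<m,\quad y_{ji}\in\{0,1\},
\tag{B.1}
$$

*with at most one equation for each pair $(j,i)$. The list has exactly $\#\varphi$ solutions $f$ of degree less than $m$ with coefficients in $\{0,1\}$. Each solution satisfies $f(1)=m/2$.*

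*Proof.* Choose $M=2^k$ with $5s\le M<10s$. The Beneš network has vertices $(\ell,x)$, where $0\le\ell\le2k$ and $0\le x<M$. Its edges join $(\ell,x)$ to $(\ell+1,x)$ and to $(\ell+1,x')$, where $x'$ differs from $x$ in one binary digit determined by $\ell$. Every bijection from the first column to the last is realized by $M$ vertex-disjoint paths, which can be found in polynomial time (Leighton, 1992, §3.2). These paths cover all vertices.

Put $m=2(2k+1)M$, and attach the bit $f_{\ell M+x}$ to the vertex $(\ell,x)$. We impose four kinds of equations.

1. In the last column, give each clause five consecutive bits $a,b,c,y,y'$, of which the first three stand for its literals. Require $a+b+c-y-2y'=1$. There is exactly one choice of $(y,y')$ if the clause is satisfied, and none otherwise. Require the unused bits of this column to vanish.
2. Reorder the bits of the last column so that the occurrences of each variable become consecutive, and place this ordering in the first column. Route the resulting bijection, and require equal bits along every edge of every path.
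3. In the first column, require consecutive occurrences of a variable to be equal if they have the same sign, and to sum to $1$ otherwise.
4. Require $f_i+f_{i+m/2}=1$ for $0\le i<m/2$.

The solutions correspond bijectively to the satisfying assignments, and the last condition gives $f(1)=m/2$. All equations have the form (B.1) with the $J=2k+6$ filters

$$
1,\quad 1\pm X,\quad 1-X^M,\quad 1-X^{M\pm2^j}\ \ (0\le j<k),\quad 1+X^{m/2},\quad X^4+X^3+X^2-X-2 .\qquad∎
$$

We now place all the filters in the minimal polynomial of a single number.

**Lemma B.2.** *For each $s\ge2$ there are an integer $n=O(s\log^2s)$ and a real number $\alpha$ with $\max(31,\log s)\le\alpha\le C\log s$, such that the following hold.*

*(i) If $a\in\mathbb Z[X]$ and $a(\alpha)\ne0$, then $|a(\alpha)|\ge\|a\|^{-n}$.*

*(ii) From any formula $\varphi$ with $s$ clauses one can compute, in polynomial time, integers $0\le z_\varphi\le n$ and $0\le d_\varphi\le Cn$, and a polynomial $a_\varphi\in\mathbb Z[X]$ with*

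$$
\deg a_\varphi<n,\qquad\|a_\varphi\|\le Cn,\qquad\alpha^n\le a_\varphi(\alpha)\le2\alpha^n .
$$

*Exactly $\#\varphi$ expansions $e$ satisfy $e(\alpha)=a_\varphi(\alpha)$. Each of them has degree $n-1$, digit sum $e(1)=d_\varphi$, and exactly $z_\varphi$ zeros among $e_0,\dots,e_{n-1}$.*

*Proof.* **Step 1: the base.** Let $G_0,\dots,G_{2J+1}$ be the list $1,-1,F_1,-F_1,\dots,F_J,-F_J$. Set

$$
w=2m(2J+2),\qquad n=w+m+1,\qquad\Lambda=12J+32,
$$

$$
P=\sum_{b=0}^{2J+1}X^{2mb}G_b,\qquad Q=X^{w+1}-\Lambda X^w+P .
$$

Then $\deg P<w$, $Q(0)=1$ and $\|P\|\le12J+2<\Lambda-1$.

By Rouché's theorem, $Q$ has exactly $w$ roots in the open unit disc. For $x\ge\Lambda-1$ we have $|P(x)|<x^w$, so $Q(\Lambda-1)<0<Q(\Lambda+1)$. Hence the remaining root $\alpha$ lies in $(\Lambda-1,\Lambda+1)$.

The polynomial $Q$ is irreducible. Indeed, a nonconstant monic integer factor not vanishing at $\alpha$ would have a nonzero integer constant term of modulus less than $1$.

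If $a(\alpha)\ne0$, the product of the values of $a$ at all roots of $Q$ is a nonzero integer. Each of the $w$ roots in the unit disc contributes a factor of modulus at most $\|a\|$. This proves (i).

**Step 2: the target.** Call the positions $2mb+i$, $0\le i<2m$, *block $b$*. Define the coefficients of $a_\varphi$ as follows.

- In block $0$ they vanish.
- In block $1$ they equal $1$ for $i<m$ and $0$ for $i\ge m$.
- In the blocks of $F_j$ and $-F_j$, the $i$-th coefficients are $-y_{ji}$ and $+y_{ji}$, respectively, if $(j,i)$ occurs in (B.1). Otherwise both equal $7$.
- At the positions $w,\dots,w+m$ they equal $\Lambda+1$.

Then $\|a_\varphi\|\le7w+(\Lambda+1)(m+1)\le Cn$. The leading term of $a_\varphi(\alpha)$ is at least $\alpha^n$, and the term at position $w$ outweighs all negative terms. All coefficients are at most $\alpha+2$. Therefore

$$
\alpha^n\le a_\varphi(\alpha)\le\frac{\alpha+2}{\alpha-1}\,\alpha^n\le2\alpha^n .
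$$

**Step 3: the expansions.** Suppose that $e$ is an expansion with $e(\alpha)=a_\varphi(\alpha)$. Then $\alpha^{\deg e}\le2\alpha^n$, so $\deg e\le n$. Since $Q$ is monic and irreducible,

$$
e=a_\varphi+Qf\qquad\text{for some }f\in\mathbb Z[X]\text{ with }\deg f\le m .
$$

Each $G_bf$ has degree less than $2m$. The $i$-th digit of $e$ in block $b$ is thus the corresponding coefficient of $a_\varphi$ plus $(G_bf)_i$.

Nonnegativity of the digits in blocks $0$ and $1$ forces $f_m=0$ and $f_i\in\{0,1\}$ for $i<m$. For a pair $(j,i)$ occurring in (B.1), the two digits $\pm((F_jf)_i-y_{ji})$ are nonnegative, so that equation holds.

Conversely, let $f$ be a solution from Lemma B.1 and put $e=a_\varphi+Qf$. Its digits are as follows.

- Blocks $0$ and $1$ together contain $m$ ones and $3m$ zeros.
- Each equation of (B.1) gives two zeros.
- Every other digit below position $w$ is at least $7-6=1$.
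- For $0\le i\le m$, we have $e_{w+i}=\Lambda+1+f_{i-1}-\Lambda f_i\ge1$. There are no higher digits.

So $e$ is an expansion of degree $n-1$, and $f\mapsto e$ is the required bijection. The number $z_\varphi$ of zeros is $3m$ plus twice the number of equations. Since $P(1)=0$ and $f(1)=m/2$, the digit sum is

$$
d_\varphi=a_\varphi(1)-(\Lambda-1)m/2 .
$$

These formulas define $z_\varphi$ and $d_\varphi$, within the stated ranges, also when $\#\varphi=0$. ∎

### B.4 Reflection from a weak shock

In B.4 and B.5 we use the variables $(\rho,u,p)$. By Galilean invariance we may assume that $U_*$ is the state $B=(\rho_*,0,p_*)$. The change of frame only translates the output and transforms its components linearly. Let $c=\sqrt{\gamma p_*/\rho_*}$ be the sound speed and $Z=\rho_*c$ the impedance, and put $\nu=(\gamma-1)/(\gamma+1)$.

For $q>1$, let $B_+=(\rho_+,u_+,p_+)$ be the state ahead of a right-moving shock with $B$ behind it and $p_*/p_+=q$. The states $(\tilde\rho(p),\tilde u(p),p)$ that can lie behind a right-moving shock running into $B_+$ form its Hugoniot curve. The Rankine–Hugoniot conditions give (Courant and Friedrichs, 1948)

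$$
\tilde\rho=\rho_+\frac{p+\nu p_+}{\nu p+p_+},\qquad
\tilde u=u_++\frac{p-p_+}{j},\qquad
j^2=\frac{\gamma+1}{2}\,\rho_+(p+\nu p_+),
$$

with shock speed $\tilde u+j/\tilde\rho$. Let $v$ be this speed at $p=p_*$, and define

$$
\kappa=\frac{1-Z\tilde u'(p_*)}{1+Z\tilde u'(p_*)} .
\tag{B.2}
$$

**Lemma B.3.** *For every sufficiently large $\alpha$ there is $q>1$ such that*

$$
\frac{c+v}{c-v}=\alpha,\qquad C^{-1}\alpha^{-1}\le q-1\le C\alpha^{-1},\qquad C^{-1}\alpha^{-3}\le|\kappa|<1 .
$$

*Proof.* The relations above give

$$
\frac{v^2}{c^2}=\frac{j^2}{Z^2}=\frac{\nu q+1}{(1+\nu)q}=1-\frac{q-1}{(1+\nu)q},
$$

which yields the first two assertions. Moreover,

$$
\tilde u'(p_*)=\frac{q+1+2\nu}{2j(q+\nu)}>0,
$$

so $|\kappa|<1$. Finally,

$$
\big(Z\tilde u'(p_*)\big)^2-1
=\frac{(1+\nu)q(q+1+2\nu)^2}{4(q+\nu)^2(\nu q+1)}-1
=\frac{(q-1)^2\big((1-3\nu)q-4\nu^2\big)}{4(q+\nu)^2(\nu q+1)} .
$$

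The numerator is a nonzero polynomial of degree at most three. Hence $|\kappa|\ge C^{-1}(q-1)^3$ for $q$ close to $1$. ∎

### B.5 The flow

Let $s$ be large. Take $\alpha,n$ from Lemma B.2 and the corresponding shock from Lemma B.3. Fix $0<r\le1/8$, independently of $s$, so small that the state

$$
B'=\Big(\rho_*\frac{(1+r)^2}{(1-r)^2},\,0,\,p_*\Big)
$$

corresponds to an interior point of $\Omega$. Let $c'$ be its sound speed. Its impedance is $Z'=Z(1+r)/(1-r)$. Put

$$
\tau=\tfrac14T\alpha^{-n},\qquad\delta=\tfrac12c'\tau .
$$

The *background* is the exact solution with the following states.

| Region | $x<-\delta$ | $-\delta<x<0$ | $0<x<vt$ | $x>vt$ |
|---|---|---|---|---|
| State | $B$ | $B'$ | $B$ | $B_+$ |

We call the second region the *slab* and the third the *cavity*. The two contact discontinuities and the shock are the *main fronts*.

We perturb the background by a front of amplitude $\eta>0$. The value of $\eta$ is chosen in B.6 and satisfies $n\eta/\tau\to0$ as $s\to\infty$. All constants below are independent of $s$ and $\eta$.

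**An approximate solution.** Consider a region with background sound speed $c_0$ and impedance $Z_0$. An *acoustic front of amplitude $a$* in this region moves with speed $\pm c_0$. It changes the state at each point it passes by

$$
a\,\big(c_0^{-2},\ \pm Z_0^{-1},\ 1\big).
$$

We define a piecewise constant function $W(x,t)$, starting with a single left-moving front of amplitude $\eta$ that enters the slab from $x=0$ at time zero. Thus $W(\cdot,0)$ has three states:

- on $x>0$ it is $B_+$;
- on $(-\delta,0)$ it is $B'-\eta\,(c'^{-2},-Z'^{-1},1)$;
- on $x<-\delta$ it has the same velocity and pressure as on $(-\delta,0)$, and density $\rho_*$.

This is the datum $\bar U_s$. It belongs to $\mathcal S_2$ for large $s$. Immediately after time zero, the states on the two sides of the right contact are exactly $B'$ and $B$.

The evolution of $W$ follows three rules.

1. Each contact moves with the fluid velocity. When a front of amplitude $a$ arrives from impedance $Z_1$ at a contact with impedance $Z_2$ on the other side, it splits into a reflected and a transmitted front, of amplitudes
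$$
\frac{Z_2-Z_1}{Z_2+Z_1}\,a\qquad\text{and}\qquad\frac{2Z_2}{Z_2+Z_1}\,a .
$$
This keeps $u$ and $p$ exactly continuous across the contact.
2. A front of amplitude $a$ that reaches the shock is reflected with amplitude $\kappa a$. By (B.2), the resulting changes of $u$ and $p$ behind the shock have ratio $\tilde u'(p_*)$. We also leave behind a stationary front with a density jump of size $O(|a|)$, chosen so that the state behind the shock stays on the tangent line at $B$ to the Hugoniot curve. The shock moves with the exact speed belonging to the pressure behind it.
3. Acoustic and stationary fronts, together called *weak fronts*, cross each other unchanged. Simultaneous interactions are superposed.

Crossing the slab or the cavity takes time at least $\tau/C$, so only finitely many fronts arise before time $T$. Stationary fronts are created at distance at least $\tau/C$ from the contacts and never meet them.

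**The echoes.** Suppose a front of unit amplitude arrives at the slab from the cavity. The part that returns to the cavity after $k$ round trips in the slab has amplitude

$$
\omega(0)=r,\qquad\omega(k)=-(1-r^2)\,r^{2k-1}\quad(k\ge1).
$$

Indeed, it enters with factor $1+r$, is reflected $2k-1$ times with factor $-r$, and leaves with factor $1-r$. The initial front is already inside the slab, so it leaves after $k\ge1$ round trips with amplitude $\eta\,\omega(k)/(1+r)$.

A right-moving front in the cavity is determined by the numbers of round trips made during its successive visits to the slab. Read these numbers as the digits of a polynomial $e$, with the first visit as the leading digit. The right-moving fronts in the cavity are then indexed by expansions, and front $e$ has amplitude

$$
A(e)=\frac{\eta}{1+r}\,\kappa^{\deg e}\prod_{k=0}^{\deg e}\omega(e_k).
\tag{B.3}
$$

Since $\sum_k2^k|\omega(k)|\le r+2r/(1-2r^2)\le\frac12$ and $|\kappa|<1$, we obtain

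$$
\sum_e2^{e(1)}|A(e)|\le\eta .
\tag{B.4}
$$

Each of these fronts produces at most one reflected and one stationary front at the shock. Each front entering the slab produces a geometric series of further fronts. The absolute amplitudes of all weak fronts ever created therefore sum to $O(\eta)$. It follows that, in each region, $W$ stays within $O(\eta)$ of the background state, and that the main fronts have their background speeds up to $O(\eta)$. In particular, $W(t)$ lies in the domain of the semigroup.

**Lemma B.4.** *The function $W$ has the following properties.*

*(i) $\|W(T)-S_T\bar U_s\|_{L^1}\le C\eta^2$.*

*(ii) If front $e$ is present at time $T$, its position is $c\,(T-\tau e(\alpha))+O(n\eta/\tau)$.*

*(iii) Every front $e$ with $\alpha^n\le e(\alpha)\le2\alpha^n$ is present at time $T$.*

*(iv) At time $T$, the cavity contains $[cT/4,\,7cT/8]$.*

*Proof.* (i) We estimate the integrand of (S3) at a time without interactions. By (S2), it suffices to compare each front with the exact solution of its Riemann problem.

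The two contacts are exact and contribute nothing. The state behind the shock is within $O(\eta^2)$ of the point on the Hugoniot curve with the same pressure. This pressure exceeds $p_+$, since $\eta=o(q-1)$. So the shock contributes $O(\eta^2)$.

The jump across a weak front of amplitude $a$ is an eigenvector at the background state, and its speed is the corresponding eigenvalue. The actual states differ from the background by $O(\eta)$. Its Riemann solution therefore has one wave with the same jump up to $O(|a|\eta)$ and the same speed up to $O(\eta)$, and two further waves of size $O(|a|\eta)$. The contribution is $O(|a|\eta)$. Summing over weak fronts gives $O(\eta^2)$, which proves (i).

(ii) In the background, a front leaving the slab at time $t$ meets the shock at time

$$
t'=\frac{ct}{c-v}=\frac{\alpha+1}{2}\,t,
$$

and returns at time $t'(c+v)/c=\alpha t$. In $W$, the main fronts are displaced by $O(\eta t)$ at time $t$. Since $c-v=2c/(\alpha+1)$, both times change by a factor $1+O(\alpha\eta)$. Before time $T$, a round trip in the slab takes time $\tau+O(\eta)$.

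Let $t_e$ be the time at which front $e$ leaves the slab. Since $\alpha\le C/\tau$, induction on the degree gives

$$
(1-C\eta/\tau)^{\deg e+1}\le\frac{t_e}{\tau e(\alpha)}\le(1+C\eta/\tau)^{\deg e+1}.
$$

No front of degree $n+1$ leaves before time $T$, because $\tau\alpha^{n+1}=\alpha T/4>2T$. Hence all fronts present have degree at most $n$, and $t_e=\tau e(\alpha)+O(n\eta/\tau)$. Their positions at time $T$ are $c(T-t_e)+O(\eta)$.

(iii) Such a front leaves at a time $t_e\in[T/4-o(1),\,T/2+o(1)]$. It cannot meet the shock before time $(16-o(1))\,t_e>T$.

(iv) This follows from $v/c=(\alpha-1)/(\alpha+1)\ge15/16$. ∎

### B.6 Proof of Theorem 3.2

Put $H=s\log^3s$, so that $n\log s=O(H)$. All estimates below are uniform in the formula $\varphi$.

**Step 1: the parameters.** By Lemma B.2 and (B.3), the $\#\varphi$ fronts with $e(\alpha)=a_\varphi(\alpha)$ all have the same amplitude,

$$
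A_\varphi=\frac{\eta}{1+r}\,\kappa^{n-1}\,r^{z_\varphi+2d_\varphi}\Big(-\frac{1-r^2}{r}\Big)^{n-z_\varphi}.
$$

By Lemmas B.2 and B.3, there is a constant $C_1>0$ with $|A_\varphi|\ge\eta\,2^{-C_1H}$. Set

$$
K=\lceil2C_1H\rceil,\qquad\Delta=c\,\tau\,(2K)^{-n}.
$$

For large $s$ we have $K\ge\max(d_\varphi,\|a_\varphi\|)$, and $\Delta\ge2^{-C_2H}$ for a constant $C_2>0$. Neither $K$ nor $\Delta$ depends on $\eta$. We now choose

$$
\eta=2^{-3(C_1+C_2)H}.
$$

Then

$$
n\eta/\tau=o(\Delta),\qquad\eta\,2^{-K}+\eta^2/\Delta=o(|A_\varphi|).
\tag{B.5}
$$

**Step 2: a jump that counts solutions.** Define

$$
x_\varphi=c\,\big(T-\tau a_\varphi(\alpha)\big)\in[cT/2,\,3cT/4].
$$

Choose any points $x^-<x_\varphi<x^+$ whose distances from $x_\varphi$ lie in $[\Delta/4,\Delta/2]$. By Lemma B.4 and (B.5), both points lie in the cavity at time $T$, and the $\#\varphi$ fronts of Step 1 lie between them.

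Let $e$ be any other expansion with $e(1)\le K$. Then $\|e-a_\varphi\|\le2K$, and Lemma B.2(i) gives $c\tau|e(\alpha)-a_\varphi(\alpha)|\ge\Delta$. So front $e$ does not lie between $x^-$ and $x^+$. By (B.4), the fronts with $e(1)>K$ have total absolute amplitude at most $\eta\,2^{-K}$.

In the cavity, the quantity $\frac12(p+Zu)$ is continuous across left-moving and stationary fronts. Across a right-moving front, its left value exceeds its right value by the amplitude. Let $\Theta$ be the affine approximation of this quantity at $U_*$, as a function of the conserved variables. On the states of $W$ in the cavity, the approximation error is $O(\eta^2)$. Hence

$$
\Theta(W(x^-,T))-\Theta(W(x^+,T))=A_\varphi\,\big(\#\varphi+o(1)\big).
\tag{B.6}
$$

**Step 3: from $L^1$ error to point values.** Suppose a circuit of size $S$ defines a step function $g$ with $\|g-\mathcal G(\bar U_s)\|_{L^1(D)}\le\eta^2$. By Lemma B.4(i), $\|g-W(T)\|_{L^1(D)}\le C\eta^2$.

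Choose $h=|D|\,2^{-b}\in(\Delta/40,\Delta/20]$. For $\vartheta\in[0,h)$, consider the grid $y_i=-R+ih+\vartheta$, $0\le i<2^b$. Averaging over $\vartheta$ shows that, for some $\vartheta$,

$$
\sum_i|g(y_i)-W(y_i,T)|\le C\eta^2/h=o(|A_\varphi|).
\tag{B.7}
$$

Fix this $\vartheta$, which does not depend on $\varphi$. The given circuit computes $g(y_i)$ from $i$. Indeed, the index of the cell containing $y_i$ is obtained from $i$ by dropping low bits or by appending fixed bits.

**Step 4: a circuit for $\#\varphi$.** Given $\varphi$, compute $a_\varphi$, $z_\varphi$ and $d_\varphi$. From stored $O(H)$-bit approximations of $cT$ and $c\tau\alpha^k$, $k<n$, compute $x_\varphi$ to accuracy $h$. Select grid points $x^\pm$ as in Step 2, and evaluate $g(x^\pm)$ with two copies of the given circuit. By (B.6) and (B.7), for large $s$ the integer nearest to

$$
\frac{\Theta(g(x^-))-\Theta(g(x^+))}{A_\varphi}
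$$

is $\#\varphi$, and the quotient is within $1/4$ of it. The $O(n^2)$ possible values of $1/A_\varphi$ can be stored in a table, and $O(H)$-bit arithmetic suffices throughout. Therefore $\mathsf C(s)\le2S+s^C$. Since $\eta^2=2^{-O(s\log^3s)}$, the theorem follows. ∎

### B.7 Proof of Theorem 3.3

Let $\epsilon_s=2^{-Cs\log^3s}$ be the accuracy in Theorem 3.2. Let $\mathcal U\subset\mathcal S_2$ consist of the data whose eleven parameters lie within $c_0\epsilon_s$ of those of $\bar U_s$. If the constant $c_0$ is small enough, (S1) gives

$$
\|\mathcal G(\bar U)-\mathcal G(\bar U_s)\|_{L^1(D)}\le\epsilon_s/3\qquad\text{for all }\bar U\in\mathcal U .
$$

Moreover, $\mu_2(\mathcal U)\ge C^{-1}\epsilon_s^{11}$.

Suppose that $\mathscr E_2(\mathcal N)\le\epsilon_s^{13}$. For large $s$, Markov's inequality yields some $\bar U\in\mathcal U$ with $\|\mathcal N(\bar U)-\mathcal G(\bar U)\|_{L^1(D)}\le\epsilon_s/3$. By the triangle inequality and (2.2),

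$$
\mathrm{cost}(\mathcal G(\bar U_s),\epsilon_s)
\le\mathrm{cost}(\mathcal N(\bar U),\epsilon_s/3)
\le C\big(\mathrm{size}(\mathcal N)+s\log^3s\big)^C .
$$

Theorem 3.2 now gives $\mathsf C(s)\le(\mathrm{size}(\mathcal N)+s)^{C}$ with a larger constant. This proves (3.1).

Apply (3.1) with $\epsilon=2^{-Cs\log^3s}$. A size polynomial in $\log(1/\epsilon)$ would make $\mathsf C(s)$ polynomially bounded, contrary to (H1). Under (H2), we obtain $\mathrm{size}(\mathcal N_\epsilon)\ge2^{s/C'}$ for infinitely many $s$. Since

$$
s\ge\frac{\log(1/\epsilon)}{C\,(\log\log(1/\epsilon))^3},
$$

the second assertion follows. ∎
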